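# Optimal iterative refinement for multishift Krylov methods

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multishift Krylov methods solve $m$ systems $(H+\lambda_iI)x_i=b$ with the number of products with $H$ that one system requires. When the products are inexact, the residuals cease to be collinear, and the usual remedy is to refine each system separately. We show that this is unnecessary. Our method combines cheap products of fixed relative accuracy $u$ with occasional accurate products, and reaches any tolerance $\epsilon$ on all the systems. To leading order, its number of cheap products is the conjugate gradient bound for the hardest system alone, and its number of accurate products is $m\log(1/\epsilon)/\log(1/u)$. The total count and the accurate count are both optimal among adaptive randomized algorithms, leading constants included.

More generally, any family of polynomials of degree $N$ in $H$ can be applied to a vector with $N$ cheap products and a number of accurate products given by a Hankel determinant. The same determinant yields a lower bound for every algorithm. The two bounds agree within a factor of about two, up to a change of tolerance. We deduce the cost of the whole regularization path, and extend the method to matrix functions and least-squares problems.

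## 1. Introduction

We study the family of linear systems

$$
(H+\lambda_iI)x_i=b,\qquad 0<\lambda_1<\dots<\lambda_m, \tag{1}
$$

where the symmetric matrix $H$ is accessible only through products with vectors. In adaptive cubic regularization [5], $H$ is a Hessian and $-b$ is a gradient. The minimizer of the model

$$
-b^Tx+\tfrac12x^THx+\tfrac13\alpha^{-1}\|x\|^3 \tag{2}
$$

solves such a system for a shift that is not known in advance. Dussault and Orban [9] sample a range of shifts and treat them all with the multishift conjugate gradient (CG) method of Frommer and Maass [10]. Because the residuals are collinear, each product serves every shift.

Collinearity depends on accurate products. The analysis of inexact Hessians in [9] asks for an error that vanishes with the step, and the stability of the multishift solver is raised there as a question. Yet a product computed in low precision, by finite differences, or from a sample of the data may be much cheaper than an accurate one.

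For one system, iterative refinement [4] and reliable updates [22] let cheap products do nearly all the work, with an accurate residual computed from time to time. For several systems, the recomputed residuals are unrelated, whereas a multishift method needs a common one [11]. Codes for lattice quantum chromodynamics have therefore run the multishift method in low precision and then refined the systems one by one [3]. Osborn [16] merges different initial residuals into one by polynomial interpolation, which can be badly conditioned when the shifts are many. The theory of inexact Krylov methods [21, 25] admits cheap products only once the residual is already small. Stability analyses of multishift CG and of the Lanczos method [26, 14] concern tolerances above the error in the products.

We show that cheap products can be shared among the shifts at any tolerance, and we determine how many accurate products must accompany them. Scale $H$ so that $0\preceq H\preceq I$, and let $g_i=2\operatorname{arcsinh}\sqrt{\lambda_i}$. Then $e^{-g_i}$ is the worst-case convergence factor of CG on the $i$th system. The table gives worst-case counts to leading order, as the tolerance $\epsilon$ and then the accuracy $u$ of the cheap products tend to zero.

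| Method | Cheap products | Accurate products |
|---|---|---|
| Multishift CG | none | $\log(1/\epsilon)/g_1$ |
| Separate refinement | $\sum_i\log(1/\epsilon)/g_i$ | $m\log(1/\epsilon)/\log(1/u)$ |
| Algorithm 1 | $\log(1/\epsilon)/g_1$ | $m\log(1/\epsilon)/\log(1/u)$ |

No algorithm improves on the last row, either in total or in accurate products (Theorem 7). As in classical refinement, $u$ need only be a small multiple of the inverse condition number.

The method is not specific to (1). It evaluates arbitrary polynomials in $H$ without lengthening their recurrence (Theorem 2), and its number of accurate products is nearly optimal for every choice of polynomials (Theorem 5 and Corollary 6). To our knowledge, neither statement was known. The lower bounds for linear systems in [15, 7, 19] concern one system and one kind of product.

The idea is that one accurate product reveals any chosen linear combination of all past errors. We measure a few combinations and feed them back into the recurrence. The recurrence remains inaccurate, but its errors cancel in the outputs.

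Several ingredients come from elsewhere. The error feedback resembles noise shaping in signal processing, and our count resembles the data-rate theorem of control [23]. The selection rule in Lemma 1 is that of online principal component analysis [12], with a determinant estimate of the kind used in [8]. Hankel matrices of Chebyshev coefficients underlie Carathéodory–Fejér approximation [24]. The lower bound uses Gaussian conditioning as in [20] and is guided by the Fock space model of random matrices [27].

Section 2 describes and analyzes the method, and Section 3 proves the lower bound. Section 4 applies both to (1), and Section 5 gives extensions.

### Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms and $\|\cdot\|_F$ for the Frobenius norm. For a sequence of vectors $e=(e_t)$, we set $\|e\|^2=\sum_t\|e_t\|^2$. A scalar matrix $A$ acts on such a sequence by $(Ae)_t=\sum_lA_{tl}e_l$, so that $\|Ae\|\le\|A\|\|e\|$. The norm of a polynomial is that of its sequence of coefficients.

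The monic Chebyshev polynomials of the second kind are given by $U_{-1}=0$, $U_0=1$ and $U_{t+1}(x)=xU_t(x)-U_{t-1}(x)$. They are orthonormal for the semicircle law on $[-2,2]$. On that interval, $|U_t|\le t+1$ and

$$
\sum_{t\ge0}\theta^tU_t(x)=\frac1{1-\theta x+\theta^2},\qquad|\theta|<1. \tag{3}
$$

## 2. The refinement algorithm

**Assumption 1.** The matrix $H\in\mathbb R^{n\times n}$ is symmetric, $0\preceq H\preceq I$, and $\|b\|=1$.

**Assumption 2.** Given $v$, an *accurate product* returns $Hv$, and a *cheap product* returns some $y$ with $\|y-Hv\|\le u\|v\|$. All other arithmetic is exact.

Assumption 1 is a normalization once an interval containing the spectrum is known. The errors in Assumption 2 may be nonlinear in $v$ and may be chosen by an adversary.

We wish to compute $\varphi_i(H)b$ for $i=1,\dots,m$, where

$$
\varphi_i(h)=\sum_{t\ge0}c_{i,t}U_t(2-4h),\qquad\sum_t(t+1)|c_{i,t}|<\infty .
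$$

Vectors $x_1,\dots,x_m$ have *accuracy* $\epsilon$ if $\sum_i\|x_i-\varphi_i(H)b\|^2\le\epsilon^2$.

For an integer $j\ge0$ and a weight $s>0$, let $\Gamma_j(s)$ be the matrix whose entry in row $(i,t)$ and column $l$ is

$$
s^{t+l+j+1}c_{i,t+l+j+1},\qquad t,l\ge0 .
$$

It is a stack of $m$ Hankel matrices. Both of our bounds are expressed through

$$
\Delta_j(\eta,s)=\tfrac12\log\det\bigl(I+\eta^{-2}\Gamma_j(s)^T\Gamma_j(s)\bigr). \tag{4}
$$

This quantity is finite if $s\le1$ or if the $\varphi_i$ are polynomials. If $\Gamma_j(s)$ lies within Frobenius distance $\eta$ of a matrix of rank at most $\varrho$, then its squared singular values beyond the first $\varrho$ sum to at most $\eta^2$. In that case,

$$
\Delta_j(\eta,s)\le\tfrac12\varrho\log\bigl(1+\eta^{-2}\|\Gamma_j(s)\|^2\bigr)+\tfrac12 . \tag{5}
$$

### 2.1. Scheduling the accurate products

Suppose that cheap products with $q_0,q_1,\dots$ have returned $y_t=Hq_t+e_t$. For any scalars $a_t$, a single accurate product gives

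$$
\sum_ta_te_t=\sum_ta_ty_t-H\sum_ta_tq_t .
$$

We want to replace the error sequence $e$ by $(I-F)e$. The matrix $F$ must be lower triangular, because future errors are unknown. It should also have low rank, because its rank is the number of accurate products.

We use Parrott's theorem [17]: if the first block row and the first block column of a $2\times2$ block matrix have norm at most $\tau$, then the remaining block can be chosen so that the whole matrix has norm at most $\tau$. Its repeated use below is the usual proof of Arveson's distance formula [2].

**Lemma 1.** *Let $L$ be square and lower triangular with $L^TL\succeq I$, and let $\tau>1$. There exist orthonormal vectors $a_1,\dots,a_k$, indices $t_1\le\dots\le t_k$ and a matrix $F$ such that*

1. *the entries of $a_\nu$ beyond index $t_\nu$ vanish;*
2. *row $t$ of $F$ is a linear combination of those $a_\nu^T$ with $t_\nu\le t$;*
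3. *$\|L(I-F)\|\le\tau$ and $\tau^k\le|\det L|$.*

*Proof.* Let $L_t$ consist of the rows of $L$ up to index $t$, and let $\Pi$ project onto the span of the vectors selected so far. Visit the indices $t$ in increasing order. As long as $\|L_t(I-\Pi)\|>\tau$, select a leading right singular vector $a_\nu$ of this matrix, set $t_\nu=t$, and update $\Pi$. The vector $a_\nu$ lies in the row space of $L_t(I-\Pi)$. It is therefore orthogonal to its predecessors and vanishes beyond index $t$.

Let $w_\nu$ be the corresponding left singular vector, padded with zeros. Then $w_\nu^TLa_\nu>\tau$, and $w_\nu^TLa_\mu=0$ for $\mu>\nu$. Collect the vectors in matrices $W$ and $A$. The matrix $W^TLA$ is triangular, so

$$
\tau^{2k}\le\det(W^TLA)^2\le\det(W^TW)\det(A^TL^TLA)\le\det(L^TL).
$$

The last step uses Hadamard's inequality, eigenvalue interlacing and $L^TL\succeq I$.

Let $\mathcal A_t$ be the span of the $a_\nu$ with $t_\nu\le t$. We construct, row by row, a matrix $R$ of norm at most $\tau$ such that row $t$ of $L-R$ lies in $\mathcal A_t$. Suppose that the rows before $t$ have been chosen and form a matrix of norm at most $\tau$. Split the columns according to $\mathcal A_t^\perp\oplus\mathcal A_t$. The spaces $\mathcal A_t$ are nested, so on $\mathcal A_t^\perp$ the rows of $R$ up to $t$ must agree with $L_t$. That block has norm at most $\tau$ by the selection rule. The part of row $t$ in $\mathcal A_t$ is free, and Parrott's theorem supplies it.

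Set $F=L^{-1}(L-R)$. Then $L(I-F)=R$, and property 2 holds because $L^{-1}$ is lower triangular. ∎

**Algorithm 1** (Chebyshev recurrence with error feedback).

*Input:* polynomials $\varphi_1,\dots,\varphi_m$ of degree at most $N$, and parameters $0\le j\le N$, $s\ge1$, $\eta>0$, $\tau>1$.

1. Let $\Gamma$ consist of the first $N-j$ columns of $\Gamma_j(s)$, relabeled $j,\dots,N-1$. The other columns vanish.
2. Factor $I+\eta^{-2}\Gamma^T\Gamma=L^TL$ with $L$ lower triangular. Obtain $a_\nu$, $t_\nu$ and $F$ from Lemma 1.
3. Set $q_{-1}=0$ and $q_0=b$. For $t=0,\dots,N-1$:
   - compute a product $y_t$ with $q_t$, accurate if $t<j$ and cheap otherwise;
   - for each $\nu$ with $t_\nu=t$, compute $r_\nu=\sum_la_{\nu,l}y_l-H\sum_la_{\nu,l}q_l$ with one accurate product;
   - set $z_t=\sum_{\nu:\,t_\nu\le t}(Fa_\nu)_t\,r_\nu$;
   - set $q_{t+1}=s^{-1}\bigl(2q_t-4(y_t-z_t)\bigr)-s^{-2}q_{t-1}$.
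4. Return $x_i=\sum_{t=0}^Ns^tc_{i,t}q_t$ for $i=1,\dots,m$.

Steps 1 and 2 involve neither $H$ nor $b$, and no inner product of length $n$ is needed. The sums can be accumulated during the recurrence, so $2k+m+O(1)$ vectors of storage suffice, with $k$ as in Lemma 1.

### 2.2. Accuracy and complexity

**Theorem 2** (Complexity of Algorithm 1). *Let Assumption 2 hold for a real square matrix $H$, let $\|b\|=1$, and suppose that*

$$
M\ge\sum_{t<N}s^{-t}\|U_t(2I-4H)\|,\qquad1<\tau\le\frac1{4uM}.
$$

*Then Algorithm 1 attains accuracy $4M^2u\tau\eta$. It performs $N-j$ cheap products and at most*

$$
j+\frac{\Delta_j(\eta,s)}{\log\tau}
$$

*accurate products. Under Assumption 1, we may take $M=N^2$, or $M=(1-1/s)^{-2}$ if $s>1$.*

*Proof.* The counts follow from Lemma 1, since $\log|\det L|=\Delta_j(\eta,s)$. The values of $M$ follow from $|U_t|\le t+1$.

Let $e_t=y_t-Hq_t$ and $d_t=e_t-z_t$. Both vanish for $t<j$. We have $r_\nu=\sum_la_{\nu,l}e_l$, so property 2 of Lemma 1 gives $d=(I-F)e$ on the remaining indices. With $q=(q_t)_{0\le t<N}$, it follows that

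$$
\|d\|^2+\eta^{-2}\|\Gamma d\|^2=\|Ld\|^2\le\tau^2\|e\|^2\le\tau^2u^2\|q\|^2 . \tag{6}
$$

Put $\Phi_t=s^{-t}U_t(2I-4H)$. Solving the recurrence gives

$$
q_t=\Phi_tb-\frac4s\sum_{l<t}\Phi_{t-1-l}\,d_l . \tag{7}
$$

Young's convolution inequality yields $\|q\|^2\le M^2(1+16\|d\|^2)$. We insert this bound in (6). Because $16\tau^2u^2M^2\le1$, the term in $\|d\|^2$ on the right is absorbed by the one on the left, and

$$
\|\Gamma d\|\le Mu\tau\eta .
$$

Finally, (7) implies

$$
x_i-\varphi_i(H)b=-\frac4s\sum_{t<N}\Phi_t\,(\Gamma d)_{i,t}.
$$

The squared errors therefore sum to at most $16M^2\|\Gamma d\|^2$. ∎

In particular, under Assumption 1 and for $4N^2u<1$, accuracy $\epsilon$ costs $N$ cheap products and at most $\Delta_0(\epsilon/N^2,1)/\log(1/(4N^2u))$ accurate ones.

## 3. A lower bound for all algorithms

We now allow adaptive randomized algorithms with unlimited computation and storage. Such an algorithm *attains accuracy* $\epsilon$ if it does so with probability at least $1/2$ in every dimension, on every input and for all answers permitted by Assumptions 1 and 2.

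### 3.1. A random instance

A GOE matrix of order $n$ is a symmetric matrix whose entries on and above the diagonal are independent centered Gaussians, with variance $2/n$ on the diagonal and $1/n$ elsewhere. Its norm tends to $2$ in probability, and its empirical spectral distribution tends to the semicircle law [1, Chapter 2].

Let $P$ and $W$ be GOE matrices and let $b$ be uniform on the unit sphere, all independent. Fix $0<w\le1$ and $\beta=\sqrt{1-w^2}$. Then $X=\beta P+wW$ is again a GOE matrix. We reveal $P$ and $b$ to the algorithm and count its products with $W$.

Let $Z$ be the backward shift on $\mathbb R^{N+1}$, given by $(Zy)_t=y_{t+1}$ with $y_{N+1}=0$. In the next lemma, $V_j(y)$ is the limiting squared distance from $\sum_ty_tU_t(X)b$ to the span of the first $j$ queries.

**Lemma 3.** *Let $c_1,\dots,c_m\in\mathbb R^{N+1}$. Suppose that, for all large $n$, an algorithm performs $k$ products with $W$ and returns, with probability at least $1/3$, vectors such that*

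$$
\sum_i\Bigl\|x_i-\sum_tc_{i,t}U_t(X)b\Bigr\|^2\le\epsilon^2+o(1).
$$

*Then there are quadratic forms $\|\cdot\|^2=V_0\ge V_1\ge\dots\ge V_k\ge0$ on $\mathbb R^{N+1}$ such that each $V_j-V_{j+1}$ has rank at most one and*

$$
w^2\sum_{l\ge0}\beta^{2l}V_j(Z^{l+1}y)\le V_{j+1}(y),\qquad j<k, \tag{8}
$$

$$
w^2\sum_i\sum_{l\ge0}\beta^{2l}V_k(Z^{l+1}c_i)\le\epsilon^2 . \tag{9}
$$

*Proof.* Throughout, $k$ and $N$ are fixed, and $o(1)$ denotes convergence to zero in probability as $n\to\infty$. Put $q_t=U_t(X)b$, with $q_t=0$ for $t<0$. The vectors $q_0,\dots,q_N$ are orthonormal up to $o(1)$, because $b$ is independent of $X$.

We may assume that the queries $v_1,\dots,v_k$ are orthonormal. We append $N+1$ further orthonormal queries so that $q_t$ lies in the span of $v_1,\dots,v_{k+t+1}$ for $t\le N$. This is possible because $q_t$ is determined by $P$, $b$ and $Wq_0,\dots,Wq_{t-1}$.

Let $\Pi_j$ project onto the span of the first $j$ queries. Let $\mathcal F_j$ be generated by $P$, $b$, the algorithm's random seed and the first $j$ answers. By orthogonal invariance and independence of the entries, given $\mathcal F_{j-1}$, the compression of $W$ to the range of $I-\Pi_{j-1}$ has the law of the compression of an independent GOE matrix. Hence

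$$
\xi_j=(I-\Pi_{j-1})Wv_j
$$

is conditionally a centered Gaussian vector with covariance $(I-\Pi_{j-1}+v_jv_j^T)/n$.

Set $\xi_0=b$ and $\xi_{j,l}=U_l(P)\xi_j$ for $0\le l\le N$. Linear and quadratic forms in $\xi_j$ with $\mathcal F_{j-1}$-measurable coefficients of bounded norm have conditional variance $O(1/n)$. Moreover, $n^{-1}\operatorname{tr}U_l(P)U_{l'}(P)\to\delta_{ll'}$. Chebyshev's inequality gives two facts:

- (a) the vectors $\xi_{j,l}$ are orthonormal up to $o(1)$;
- (b) if $j\ge1$ and $x$ is $\mathcal F_{j-1}$-measurable, then $\xi_{j,l}^Tx=o(1)\|x\|$.

Define $R_l=\sum_{j\ge1}v_j\xi_{j,l}^T$, so that $R_l^T=U_l(P)R_0^T$. By symmetry of $W$ and (b),

$$
Wv_j=\xi_j+\sum_{1\le i<j}v_i\,\xi_i^Tv_j=(R_0^T+R_0)v_j+o(1).
$$

We claim that, for $t\le N$,

$$
q_t=\beta^tU_t(P)b+w\sum_{l<t}\beta^lR_l^Tq_{t-1-l}+o(1). \tag{10}
$$

By (a), and because each $q_t$ lies in the span of the queries, (10) implies

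$$
R_lq_t=w\beta^lq_{t-1-l}+o(1). \tag{11}
$$

The claim is clear for $t=0$. If it holds up to index $t$, then at each of these indices $Wq_t=R_0^Tq_t+wq_{t-1}+o(1)$. Therefore

$$
q_{t+1}=Xq_t-q_{t-1}=\beta Pq_t-\beta^2q_{t-1}+wR_0^Tq_t+o(1).
$$

Solving this recurrence gives (10) at index $t+1$.

Write $q(y)=\sum_ty_tq_t$ and $V_j^n(y)=\|(I-\Pi_j)q(y)\|^2$. Let $x$ be a bounded vector that is either $\mathcal F_j$-measurable or in the span of $v_1,\dots,v_{j+1}$. Then (b) gives $(I-\Pi_j)R_lx=o(1)$. Using (a) and (11), we obtain for bounded $y$

$$
\|q(y)-x\|^2\ge\sum_{l=0}^N\|(I-\Pi_j)R_l(q(y)-x)\|^2-o(1)=w^2\sum_l\beta^{2l}V_j^n(Z^{l+1}y)-o(1).
$$

The choice $x=\Pi_{j+1}q(y)$ gives (8) up to $o(1)$. When the algorithm succeeds, its outputs are bounded, and the choice $j=k$, $y=c_i$, $x=x_i$ gives (9) up to $o(1)$.

All these estimates rest on finitely many random quantities being small. We may therefore select, for each large $n$, a successful outcome in such a way that those quantities tend to zero. Any limit point of $(V_0^n,\dots,V_k^n)$ has the stated properties. ∎

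### 3.2. A determinant inequality

We need a single scalar polynomial that nearly annihilates $m$ sequences. Its construction uses the classical devices of wandering subspaces and scalar multiples [13].

**Lemma 4.** *Let $Q$ be a positive semidefinite quadratic form on $\mathbb R[z]^m$ that depends on finitely many coefficients and satisfies $Q(za)\le Q(a)$. Define the symmetric $m\times m$ matrix $\Sigma$ by*

$$
a_0^T\Sigma a_0=\min\{\|a\|^2+Q(a):a(0)=a_0\}.
$$

*There is a real polynomial $B$ such that $B(0)^2=1/\det\Sigma$ and $\|Ba\|^2+Q(Ba)\le\|a\|^2$ for all $a$.*

*Proof.* Equip $\mathbb R[z]^m$ with the norm $|a|^2=\|a\|^2+Q(a)$. The minimizers in the definition of $\Sigma$ form the orthogonal complement of $z\mathbb R[z]^m$, which has dimension $m$. Let the columns of the polynomial matrix $\Theta$ be an orthonormal basis of this complement. Then $\Theta(0)^T\Sigma\Theta(0)=I$.

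For $a=a_0+za'$, we have

$$
|\Theta a|^2=\|a_0\|^2+|z\Theta a'|^2\le\|a_0\|^2+|\Theta a'|^2 .
$$

Induction on the degree gives $|\Theta a|\le\|a\|$. In particular, multiplication by $\Theta$ is a contraction for $\|\cdot\|$, so $\|\Theta(z)\|\le1$ on the unit circle.

The singular values of the adjugate $\operatorname{adj}\Theta(z)$ are products of singular values of $\Theta(z)$. Multiplication by $\operatorname{adj}\Theta$ is thus also a contraction. With $B=\det\Theta$, we conclude that $|Ba|=|\Theta(\operatorname{adj}\Theta)a|\le\|a\|$. ∎

**Theorem 5** (Lower complexity bound). *Let $0<u\le1/2$ and $\beta=\sqrt{1-2u^2}$. If an algorithm attains accuracy $\epsilon$ with at most $k$ accurate products and any number of cheap products, then*

$$
\Delta_k(\epsilon/u,\beta)\le k\log(1/u)+\tfrac12 . \tag{12}
$$

*If it performs at most $N'$ products in total, then $\sum_i\sum_{t>N'}c_{i,t}^2\le\epsilon^2$.*

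*Proof.* It suffices to treat polynomials of arbitrary degree $N$. Indeed, truncations of the $\varphi_i$ converge uniformly, and their Hankel matrices converge in the Frobenius norm.

Take $w=\sqrt2\,u$ and $H=\frac12I-\frac14\sigma_nX$, where $\sigma_n\uparrow1$ so slowly that $\sigma_n\|X\|\le2$ with probability tending to one. Answer cheap products with the matrix $\frac12I-\frac14\sigma_n\beta P$. Their relative error is at most $w\|W\|/4$, so both assumptions hold with probability tending to one. A run that exceeds its budget or does not terminate is deemed to return zero.

Cheap products can be simulated from $P$, and each accurate product costs one product with $W$. Since $U_t(\sigma_nX)=U_t(X)+o(1)$, Lemma 3 applies.

Put $S=\beta Z$ and $\bar V_j(y)=w^2\sum_{l\ge1}V_j(S^ly)$. By (8) and (9),

$$
\bar V_j\le V_{j+1}\quad(j<k),\qquad\sum_i\bar V_k(c_i)\le\epsilon^2 .
$$

Also $\bar V_j(Sy)\le\bar V_j(y)$. Let $\eta=\epsilon/u$. For $a\in\mathbb R[z]^m$ and a quadratic form $V$, define

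$$
K_\nu a=\eta^{-1}\sum_ia_i(S)S^{\nu+1}c_i,\qquad D(V,\nu)=\det(I+K_\nu^TVK_\nu).
$$

These are finite determinants because $S$ is nilpotent. Note that $K_{\nu+1}a=K_\nu(za)=SK_\nu a$. We shall prove

$$
D(V_j,\nu+1)\le u^{-2}D(V_{j+1},\nu). \tag{13}
$$

Apply Lemma 4 to $Q(a)=\bar V_j(K_\nu a)$, and write $B=\sum_lB_lz^l$. Taking $a$ constant shows that $\sum_lB_l^2\le1$. The matrix $\Sigma$ is a Schur complement, and it can only increase when $\bar V_j$ is replaced by $V_{j+1}$. Hence

$$
B_0^{-2}=\det\Sigma\le\frac{D(V_{j+1},\nu)}{D(V_{j+1},\nu+1)} . \tag{14}
$$

For $y=K_{\nu+1}a$, we have

$$
B_0y=SK_\nu(Ba)-\sum_{l\ge1}B_lS^ly .
$$

The first term satisfies $w^2V_j(SK_\nu(Ba))\le Q(Ba)\le\|a\|^2$. We bound the second by the Cauchy–Schwarz inequality and $\bar V_j\le V_{j+1}$. This gives

$$
w|B_0|\,V_j(y)^{1/2}\le\|a\|+(1-B_0^2)^{1/2}V_{j+1}(y)^{1/2},
$$

and so $w^2B_0^2V_j(y)\le(2-B_0^2)(\|a\|^2+V_{j+1}(y))$. Adding $w^2B_0^2\|a\|^2\le B_0^2\|a\|^2$ and using $w^2=2u^2$, we obtain

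$$
I+K_{\nu+1}^TV_jK_{\nu+1}\preceq\frac1{u^2B_0^2}\bigl(I+K_{\nu+1}^TV_{j+1}K_{\nu+1}\bigr).
$$

The matrix on the left and the one in parentheses differ by rank at most one. All but at most one of their generalized eigenvalues therefore equal $1$, and

$$
D(V_j,\nu+1)\le u^{-2}B_0^{-2}D(V_{j+1},\nu+1).
$$

With (14), this proves (13).

Iterating (13) gives $D(V_0,k)\le u^{-2k}D(V_k,0)$. On the right,

$$
\log D(V_k,0)\le\operatorname{tr}(K_0^TV_kK_0)=\frac1{\eta^2w^2}\sum_i\bar V_k(c_i)\le1 .
$$

On the left, $\eta^{-1}\Gamma_k(\beta)^T=\operatorname{diag}(\beta^t)K_k$, so $\log D(V_0,k)\ge2\Delta_k(\eta,\beta)$. This establishes (12).

For the last statement, answer every product exactly and apply Lemma 3 with $w=1$ and $k=N'$. Then (8) and (9) give $\epsilon^2\ge\sum_iV_{N'}(Zc_i)\ge\sum_iV_0(Z^{N'+1}c_i)$. ∎

In this proof, the matrix behind the cheap products is known to the algorithm. Thus (12) holds even if an approximate Hessian is available explicitly and can be used as a preconditioner at no cost.

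**Corollary 6** (Near-optimality for all polynomials). *Let the $\varphi_i$ have degree at most $N$, and let $2\le\tau\le1/(4N^2u)$. Suppose that some algorithm attains accuracy $\epsilon$ with $k$ accurate products and any number of cheap ones. Then Algorithm 1 attains accuracy $8N^4\tau\epsilon$ with at most $N$ cheap products and at most*

$$
\Bigl(1+\frac{\log(1/u)}{\log\tau}\Bigr)k+1
$$

*accurate products.*

*Proof.* If $k\ge N$, take $j=N$. Otherwise, $\Gamma_k(\beta)$ is a row and column scaling of $\Gamma_k(1)$, and its singular values are at least $\beta^{2N}\ge1-2Nu^2\ge1/2$ times those of $\Gamma_k(1)$. So (12) also bounds $\Delta_k(2\epsilon/u,1)$. Apply Theorem 2 with $j=k$, $s=1$, $M=N^2$ and $\eta=2\epsilon/u$. ∎

With the largest $\tau$, the accuracy is $2N^2\epsilon/u$, and the factor in front of $k$ tends to $2$ as $\log N/\log(1/u)\to0$.

## 4. Shifted systems

We return to (1). With $\theta_i=e^{-g_i}$, we have $\lambda_i=(1-\theta_i)^2/(4\theta_i)$. By (3), the function $\varphi_i(h)=1/(h+\lambda_i)$ has coefficients $c_{i,t}=4\theta_i^{t+1}$.

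**Theorem 7** (Complexity of multishift refinement). *Let Assumptions 1 and 2 hold, with $\lambda_1\le1$, $0<\epsilon,\delta<1$ and $0<16u<\delta^2\lambda_1$. Set*

$$
\ell=\log\frac{64\sqrt m}{\delta^3\lambda_1^{3/2}\epsilon}.
$$

*Algorithm 1 solves (1) to accuracy $\epsilon$ with*

$$
N=\Bigl\lceil\frac{\ell}{(1-\delta)g_1}\Bigr\rceil\ \text{cheap products and at most}\ \ \frac{m\ell+1}{\log(\delta^2\lambda_1/(16u))}\ \text{accurate products.}
$$

*Conversely, any algorithm that attains accuracy $\epsilon$ needs at least $\log(4/\epsilon)/g_1-2$ products in total, and its number $k$ of accurate products satisfies*

$$
k+2\ge\frac{m\log(u/\epsilon)-E}{\log(1/u)+G}, \tag{15}
$$

*where $\gamma_i=g_i-\frac12\log(1-2u^2)$,*

$$
G=\sum_i\gamma_i,\qquad E=\sum_{i<l}\log\frac{\sinh((\gamma_l+\gamma_i)/2)}{\sinh((\gamma_l-\gamma_i)/2)} .
$$

*Proof.* Let $s=e^{\delta g_1/2}$. By concavity,

$$
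1-1/s\ge\delta(1-e^{-g_1/2})=\delta\bigl(1+\sqrt{\lambda_1}-\sqrt{1+\lambda_1}\bigr)\ge\tfrac12\delta\sqrt{\lambda_1}.
$$

Thus $\sum_t(t+1)s^{-t}\le M:=4/(\delta^2\lambda_1)$. Put $\eta=\epsilon/(2M)=4\sqrt{mM}\,e^{-\ell}$.

We have $s^{2t}c_{i,t}\le4$ for all $t$, and $s^{2t}c_{i,t}\le4e^{-\ell}$ for $t>N$. Truncating the $\varphi_i$ at degree $N$ therefore changes the accuracy by at most $4\sqrt m\,Me^{-\ell}\le\epsilon/2$.

Before truncation, $\Gamma_0(s)$ has rank at most $m$, and

$$
\|\Gamma_0(s)\|_F^2=\sum_{i,t}t\,(s^tc_{i,t})^2\le16mM=\eta^2e^{2\ell}.
$$

The entries removed by truncation have Frobenius norm at most $\eta$. For the truncated family, (5) gives

$$
\Delta_0(\eta,s)\le\tfrac12m\log(1+e^{2\ell})+\tfrac12\le m\ell+1 .
$$

Theorem 2 with $j=0$ and $\tau=1/(4uM)$ yields the stated counts and an additional error of at most $M\eta=\epsilon/2$.

For the converse, Theorem 5 gives $4\theta_1^{N'+2}\le\epsilon$, which bounds the total number $N'$ of products. Next, let $\vartheta_i=\beta\theta_i=e^{-\gamma_i}$. Row $(i,0)$ of $\Gamma_k(\beta)$ is $4\beta^{-1}\vartheta_i^{k+2}(1,\vartheta_i,\vartheta_i^2,\dots)$. Cauchy's determinant formula gives

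$$
\det\Bigl[\frac1{1-\vartheta_i\vartheta_l}\Bigr]=\prod_i\frac1{1-\vartheta_i^2}\prod_{i<l}\Bigl(\frac{\vartheta_i-\vartheta_l}{1-\vartheta_i\vartheta_l}\Bigr)^2\ge e^{-2E}.
$$

Keeping only these $m$ rows, we find

$$
\Delta_k(\epsilon/u,\beta)\ge m\log(u/\epsilon)-(k+2)G-E .
$$

Now (15) follows from (12), since $\frac12\le2\log(1/u)$. ∎

Fix the shifts and take $\delta=1/\log(1/u)$. As $\epsilon\to0$ and then $u\to0$, the ratio of the upper bound to the lower bound tends to one, for the total count and for the accurate count. There is thus no tradeoff between the two to leading order.

The next result dispenses with a prescribed grid of shifts.

**Corollary 8** (The regularization path). *Let Assumptions 1 and 2 hold. Let $\lambda_1$ be smaller than a suitable absolute constant, $u\le\lambda_1^2$ and $\epsilon\le u^2$. One can compute a continuous curve $\hat x(\lambda)$ such that $\|\hat x(\lambda)-(H+\lambda I)^{-1}b\|\le\epsilon$ for all $\lambda\ge\lambda_1$, using $O(\lambda_1^{-1/2}\log(1/\epsilon))$ cheap products and*

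$$
O\Bigl(\frac{\log(1/\lambda_1)\log^2(1/\epsilon)}{\log(1/u)}\Bigr)
$$

*accurate products. If $\log(1/\epsilon)\le\lambda_1^{-1/5}$, both counts are optimal up to absolute constants.*

*Proof.* Write $\ell_0=\log(1/\epsilon)$, so that $\ell_0\ge2\log(1/u)\ge4\log(1/\lambda_1)$. As a function of $\theta$, the exact solution is analytic in the unit disk, with norm at most $4/(1-|\theta|)^2$.

Cover $[0,\theta_1]$ by $O(\log(1/\lambda_1))$ intervals $[1-2^{-\nu},1-2^{-\nu-1}]$. On the disk of radius $2^{-\nu-1}$ about the midpoint of such an interval, the solution is $O(1/\lambda_1)$. Its Taylor polynomial of degree $p-1$ therefore has error $O(2^{-p}/\lambda_1)$ on the interval.

On the part of each interval that lies in $[0,\theta_1]$, interpolate at $p$ points that maximize the Vandermonde determinant. These points include the endpoints, and their Lagrange polynomials are bounded by one. The solution vanishes at $\theta=0$. It suffices to take $p=O(\ell_0)$ and to solve at the other nodes to accuracy $\epsilon/(2p)$. Theorem 7 with $\delta=1/2$ and $m=O(\ell_0\log(1/\lambda_1))$ gives the upper bounds.

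For the lower bound, choose shifts such that $\gamma_i=\gamma_1e^{10(i-1)/\ell_0}$, for all $i$ with $\gamma_i\le\sqrt{\gamma_1}$. Since $\gamma_1=\Theta(\sqrt{\lambda_1})$, we have $m=\Theta(\ell_0\log(1/\lambda_1))$ and $G\le m\sqrt{\gamma_1}\le1$.

We use $\sinh a/\sinh a'\le(a/a')e^{a-a'}$ for $a\ge a'>0$, and $\int_0^\infty\log\coth x\,dx=\pi^2/8$. They give

$$
E\le m\sum_{\nu\ge1}\log\coth(5\nu/\ell_0)+mG\le m(\ell_0/4+1).
$$

The curve solves these $m$ systems to accuracy $\sqrt m\,\epsilon$. The numerator in (15) is then at least $m(\ell_0/4-1-\frac12\log m)\ge m\ell_0/5$, which gives the bound on $k$. The bound on the total count is that of Theorem 7. ∎

The same curve serves every value of $\alpha$ in (2) for which $\alpha\lambda_1\le\|\hat x(\lambda_1)\|$. By continuity, the equation $\|\hat x(\lambda)\|=\alpha\lambda$ has a root, and the gradient of (2) at the corresponding point has norm at most $(1+\lambda)\epsilon$. As in [9], a rejected step requires no new solve.

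## 5. Extensions

### 5.1. Other matrix functions

For a single function, the polynomial degree determines the number of cheap products, and the rational degree bounds the number of accurate ones.

**Corollary 9.** *Let Assumptions 1 and 2 hold, with $4N^2u<1$. Let $\varphi$ be a polynomial of degree at most $N$ with $|\varphi|\le2$ on $[0,1]$. Suppose that it lies within $\epsilon N^{-5/2}$ on $[0,1]$ of a real rational function whose numerator and denominator have degree at most $\varrho$. Then $\varphi(H)b$ can be computed to accuracy $\epsilon$ with $N$ cheap products and at most*

$$
\frac{\varrho\log(1+4N^5/\epsilon^2)+1}{2\log(1/(4N^2u))}
$$

*accurate products.*

*Proof.* By partial fractions, (3) and its derivatives in $\theta$, the Hankel matrix of the rational function has rank at most $\varrho$. By Bessel's inequality, the two coefficient sequences differ by at most $\epsilon N^{-5/2}$ in norm. Their leading $N\times N$ Hankel blocks thus differ by at most $\eta=\epsilon/N^2$ in the Frobenius norm. Similarly, $\|\Gamma_0(1)\|_F\le2\sqrt N$. Apply (5) and Theorem 2. ∎

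For example, let $T\ge2$ and $\ell=\log(T/\epsilon)$. The function $e^{-Th}$ has suitable approximations with $N=O(\sqrt{T\ell}+\ell)$ [18] and $\varrho=O(\ell)$ [6]. So $e^{-TH}b$ requires only $O(\ell^2/\log(1/(4N^2u)))$ accurate products.

Not every function can be refined. For $\varphi(h)=U_N(2-4h)$, the matrix $\Gamma_k(\beta)$ has $N-k$ singular values equal to $\beta^N$. By (12), $N$ accurate products are necessary once $\epsilon$ is small enough.

### 5.2. Accurate products of finite precision

**Proposition 10.** *In Theorem 2, let $j=0$ and $\tau\le1/(8uM)$. If the accurate products have relative error at most $u_0=\tau u/(2\|L\|)$, then Algorithm 1 attains accuracy $8M^2u\tau\eta$.*

*Proof.* We may assume that some $a_\nu$ is selected, so that $\|L\|>\tau$ and $\|LF\|\le2\|L\|$. Let $A$ have columns $a_\nu$. The computed residuals are $A^Te-\zeta$, where $\|\zeta\|\le u_0\|A^Tq\|\le u_0\|q\|$. Thus

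$$
\|Ld\|=\|L(I-F)e+LFA\zeta\|\le2\tau u\|q\|.
$$

The proof of Theorem 2 now applies with $2\tau$ in place of $\tau$. ∎

Since $\|L\|\le1+\|\Gamma\|/\eta$, the accurate products in Theorem 7 need only have relative error $\epsilon$ divided by a polynomial in $m$, $1/\delta$ and $1/\lambda_1$, after an adjustment of constants.

### 5.3. Nonlinear least-squares problems

Gauss–Newton steps solve $(J^TJ+\lambda_iI)x_i=J^Tr$, where $J$ is the Jacobian and $-r$ is the residual. Dussault and Orban [9] note that multishift solvers for these equations tend to be governed by the conditioning of $J^TJ$. The following version tolerates errors of order $\sqrt{\lambda_1}$, which corresponds to the conditioning of $J$.

**Corollary 11.** *There is an absolute constant $c>0$ with the following property. Let $\|J\|\le1$, $\|r\|=1$, $\lambda_1\le1$ and $0<\epsilon<1$. Suppose that cheap products of $J$ and $J^T$ with a vector $v$ have error at most $u\|v\|$, where $u\le c\sqrt{\lambda_1}$. With $\ell=\log(2m/(\lambda_1\epsilon))$, all $m$ steps can be computed to accuracy $\epsilon$ with $O(\ell/\sqrt{\lambda_1})$ cheap products and $O(m\ell/\log(\sqrt{\lambda_1}/u))$ accurate products.*

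*Proof.* Apply Theorem 2 with

$$
2I-4H=X=\begin{bmatrix}0&J^T\\J&0\end{bmatrix},\qquad b=\begin{bmatrix}0\\r\end{bmatrix}.
$$

The step $x_i$ is the first block of $X(X^2+\lambda_iI)^{-1}b$. Define $\omega_i>0$ by $2\sinh\omega_i=\sqrt{\lambda_i}$. The imaginary part of (3) at $\theta=\sqrt{-1}\,e^{-\omega_i}$ gives

$$
\frac x{x^2+\lambda_i}=\sum_{t\ge0}e^{-(t+1)\omega_i}\sin(t\pi/2)\,U_t(x).
$$

The corresponding matrix $\Gamma_0(s)$ has rank at most $2m$.

The spectrum of $X$ lies in $[-1,1]$, where $|U_t|\le2/\sqrt3$. With $s=e^{\omega_1/4}$, we may therefore take $M=\Theta(\lambda_1^{-1/2})$. Also $s^{2t}|c_{i,t}|\le e^{-\omega_1t/2}$.

We now truncate at degree $N=O(\ell/\sqrt{\lambda_1})$, as in the proof of Theorem 7. With $\eta=\epsilon/(2M)$, (5) gives $\Delta_0(\eta,s)=O(m\ell)$. Finally, $\tau=1/(4uM)\ge(\sqrt{\lambda_1}/u)^{1/2}$ if $c$ is small enough. ∎

## Discussion

The two kinds of products behave differently in a multishift method. Cheap products can be shared among all shifts at any tolerance. Accurate products cannot be shared to leading order as $\epsilon\to0$ and then $u\to0$. The determinant (4) measures how many are needed for any family of functions.

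The gain over separate refinement is the factor $g_1\sum_i1/g_i$ in cheap products. It is modest for shifts spaced by powers of ten, and it approaches $m$ for clustered shifts. For the whole path, the number of accurate products grows only logarithmically with the condition number, whereas it grows like its square root for multishift CG.

Our results are worst-case counts of products, and we report no numerical experiments. Rounding errors in the vector updates and in the computation of $F$ are not analyzed. Algorithm 1 requires an interval containing the spectrum. Unlike CG, it neither adapts to clustered eigenvalues nor detects negative curvature, and a version with those abilities would be valuable for nonconvex problems. We also do not know whether the factor two and the change of tolerance in Corollary 6 can be removed.
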